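# Minimax Tracking Rates for Time-Varying Nonconvex Problems Whose Multipliers May Jump

Claude

*Autonomous unpublished manuscript*

**Abstract.** The running primal-dual gradient method of Tang, Dall'Anese, Bernstein and Low is guaranteed to follow a Karush–Kuhn–Tucker (KKT) trajectory when that trajectory is Lipschitz. This paper determines what is possible without this hypothesis. We keep their local convexity condition and assume a fixed convex domain, a continuous local minimizer, and a Lagrangian with bounded second derivatives in all variables, including time. The multipliers may vary arbitrarily in a known ball. For algorithms that evaluate one gradient of the Lagrangian per sampling period $\Delta$, the dimension-free minimax error in the minimizer, after an initial phase, has order $\Delta^{2/5}$ in the uniform norm. In the $L^p$ norm over time, it has order $\Delta^{1/2}$ for $p<4$ and $\Delta^{2/5+2/(5p)}$ for $p>4$. At $p=4$ we determine it up to a logarithmic factor. The lower bounds hold for randomized algorithms, and one deterministic algorithm attains all the upper bounds. With its multipliers projected onto the ball and its best stable constant parameters, the running primal-dual gradient method has worst-case error of order $\Delta^{1/3}$ in root mean square and $\Delta^{1/4}$ uniformly.

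**Key words.** time-varying optimization, nonconvex optimization, running algorithms, tracking, lower bounds, discontinuous multipliers

## 1. Introduction

This paper studies the problem

$$\min_{x\in\mathcal X}\ c(x,t)\quad\text{s.t.}\quad f(x,t)\le 0,\qquad t\in[0,1], \tag{1.1}$$

where $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and $c$ and $f:\mathbb R^n\times[0,1]\to\mathbb R^m$ may be nonconvex. The problem is sampled with period $\Delta=1/T$. A running algorithm performs one gradient evaluation per sample and must stay near a moving local minimizer $x^*(t)$.

Tang, Dall'Anese, Bernstein and Low [18] analyze a regularized primal-dual gradient method for this task. They assume a local convexity condition and a Lipschitz KKT trajectory $(x^*(t),\lambda^*(t))$. For a fixed Lipschitz constant, suitable parameters make their error bound of order $\Delta^{1/3}$.

Smooth data do not guarantee such a trajectory. When active constraint gradients become dependent, the multipliers can jump, and near such a degeneracy the minimizer can move arbitrarily fast [15, 11]. In [18, Section 6] the authors ask whether jumps can be handled without losing efficiency. We answer this question for jumps of the multipliers.

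We keep the convexity condition of [18] and drop all regularity of $\lambda^*$, which need only stay in a known ball. We assume instead that $x^*$ is continuous and that the Lagrangian has bounded second derivatives, also in time. Only the error in $x^*$ is measured, over $t\in[1/2,1]$. The contributions are as follows.

(i) We prove a lower bound for all randomized algorithms that use gradients of the Lagrangian, in unrestricted dimension. The $L^p$ error is at least of order $\Delta^{e(p)}$, where

$$e(p)=\min\Big\{\frac12,\ \frac25+\frac{2}{5p}\Big\},\qquad 1\le p\le\infty .$$

(ii) We give one deterministic algorithm that attains this order for every $p\neq4$ and loses a logarithmic factor at $p=4$. Its main component solves the problem slightly ahead of time, with a lead chosen by the current multipliers. Where the multipliers change abruptly, the lead shrinks and the algorithm lingers on the difficult instants.

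(iii) We find the exact rates of the method of [18] when its multipliers are projected onto the ball and its constant parameters satisfy a necessary condition for linear stability. The lower bounds also hold without this projection.

| Worst-case error | Root mean square | Uniform |
|---|---|---|
| Method of [18] with the projection, best stable parameters | $\Delta^{1/3}$ | $\Delta^{1/4}$ |
| Best running algorithm | $\Delta^{1/2}$ | $\Delta^{2/5}$ |

Thus, in mean square, the order obtained in [18] survives the loss of the Lipschitz hypothesis. In the uniform norm it does not, but a different algorithm improves on it even then.

The following count explains the exponent $2/5$. For accuracy $\theta$, the data can be extrapolated over a time of order $\theta$, which contains $\theta/\Delta$ samples. In that time the minimizer can travel a distance $\sqrt\theta$, which is $\theta^{-1/2}$ moves of length $\theta$. Each move can cost $1/\theta$ gradient evaluations. Equating $\theta/\Delta$ and $\theta^{-3/2}$ gives $\theta=\Delta^{2/5}$.

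The closest lower bound for tracking is that of Madden, Becker and Dall'Anese [10]. It concerns unconstrained strongly convex problems whose minimizer has bounded speed, and it is linear in $\Delta$. The bounds in [1, 6] depend on the drift of the whole solution, which for a saddle point includes the multipliers. The recent nonconvex result of Vaquero and Cortés [19] assumes a constraint qualification, second-order sufficiency and temporal regularity. Prediction-correction and continuation methods [17, 4] also extrapolate the data, but by a fixed amount and along a regular solution path. To our knowledge, minimax rates for (1.1) without a bound on the speed of the KKT trajectory have not been obtained before.

Several tools are borrowed. We use the extragradient step [7, 13], dual regularization and bounded dual sets [8], and Lepski's selection rule [9]. The rule for the lead is modeled on Minty's parametrization of a monotone graph [12]. The lower bound builds on static bounds for constrained problems [14] and for matrix-vector algorithms [2, 3, 16], and on the potential-theoretic view of Krylov methods [5]. The auxiliary estimates are proved in the form needed here; the contribution lies in the tracking rates.

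Section 2 defines the problem class, and Section 3 states the results. Section 4 proves the lower bound, Section 5 constructs the matching algorithm, and Section 6 treats the method of [18]. Section 7 lists open questions. The lemmas are proved in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathcal P_S$ for projection onto $S$, and $a_+=\max\{a,0\}$. As in [18], $\|(x,\lambda)\|_\eta^2=\|x\|^2+\eta^{-1}\|\lambda\|^2$. The letter $C$ and the $O(\cdot)$ notation hide constants that depend only on the four parameters in Assumption 2.1, and never on $n$, $m$ or $\Delta$. Throughout, $\Delta$ is sufficiently small in terms of those parameters.

## 2. Problem formulation and algorithms

Write $z=(x,\lambda)$ and

$$\mathcal L(z,t)=c(x,t)+\lambda^Tf(x,t),\qquad F(z,t)=\big(\nabla_x\mathcal L(z,t),\,-f(x,t)\big).$$

Given a prior estimate $\lambda_{\rm prior}\in\mathbb R^m_+$ and a radius $M$, set

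$$\mathcal D=\{\lambda\ge0:\|\lambda-\lambda_{\rm prior}\|\le M\},\qquad \mathcal Z=\mathcal X\times\mathcal D .$$

Split $f=f^c+f^{nc}$, where both parts are $C^2$ in $x$ and the components of $f^c$ are convex in $x$. We recall two quantities that [18] attaches to a family of KKT pairs $z^*(t)=(x^*(t),\lambda^*(t))$.

- $\Lambda_m(\delta)$ is the infimum, over $t$ and $\|u\|\le\delta$, of the least eigenvalue of
$$\int_0^1\Big[\nabla^2_{xx}\big(c+\lambda^*(t)^Tf^{nc}\big)+(1-s)\nabla^2_{xx}\big(\lambda^*(t)^Tf^c\big)\Big](x^*(t)+su,t)\,ds.$$
- $M_{nc}(\delta)$ is the supremum, over the same $t$ and $u$, of the norm of the bilinear map $D^2_{xx}f^{nc}(x^*(t)+u,t)$.

**Assumption 2.1.** The constants $\delta,\mu,K,M$ are positive, and the following hold.

(a) The functions $c$ and $f$ are $C^2$ in $(x,t)$. The Hessian of $\mathcal L$ in $(x,\lambda,t)$ has norm at most $K$ whenever $\operatorname{dist}(x,\mathcal X)\le\delta$ and $\lambda\in\mathcal D$.

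(b) For each $t$, there is a KKT pair $z^*(t)\in\mathcal Z$ of (1.1), and $x^*$ is continuous.

(c) $\Lambda_m(\delta)-M\,M_{nc}(\delta)\ge\mu$.

Let $\mathcal C(\delta,\mu,K,M)$ be the class of these problems, in all dimensions, and put $\mathcal C_0=\mathcal C(1,\frac12,4,2)$. Part (c) is the condition under which [18, Section 3.1] finds feasible parameters, with margin $\mu$. No regularity is required of $\lambda^*$.

**Example 2.2.** The following planar problem, a variant of Robinson's example [15], will be used repeatedly:

$$\min_{y\in\mathbb R,\ w\ge0}\ \tfrac12y^2+\tfrac12(w+1)^2\quad\text{s.t.}\quad \xi(t)-ay-w\le0. \tag{2.1}$$

Take $\lambda_{\rm prior}=0$. For $a>0$, the KKT pair is

$$\lambda^*=\min\Big\{\frac{\xi_+}{a^2},\frac{1+\xi_+}{1+a^2}\Big\},\qquad y^*=a\lambda^*,\qquad w^*=(\lambda^*-1)_+ .$$

In particular, $y^*=\xi_+/a$ when $\xi\le a^2$. If $a\in(0,1]$ is constant and $|\xi|,|\xi'|,|\xi''|\le1$, then $\lambda^*\le2$ and the Hessian of $\mathcal L$ has norm at most $2+\sqrt3$. The problem therefore belongs to $\mathcal C_0$. For $\xi(t)=t-\frac12$, the multiplier rises from $0$ to $1$ in time $a^2$. At $a=0$ it jumps.

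A *running algorithm* knows $\mathcal X$, $\lambda_{\rm prior}$, $\Delta$ and the four constants. It is given $z_0\in\mathcal Z$ with $\|x_0-x^*(0)\|\le\delta/4$. At each sample $\tau=1,\dots,T$, it chooses a point $z$, receives $F(z,\tau\Delta)$, and outputs $\hat x_\tau$. Its memory, computation and use of randomness are unrestricted. Its error is

$$E_p=\Big(\Delta\sum_{T/2\le\tau\le T}\|\hat x_\tau-x^*(\tau\Delta)\|^p\Big)^{1/p},$$

and $E_\infty$ is the maximum error over the same samples.

For $g=(g_x,g_\lambda)$ and parameters $\alpha,\eta>0$, define

$$\mathsf T(z,g)=\big(\mathcal P_{\mathcal X}(x-\alpha g_x),\ \mathcal P_{\mathcal D}(\lambda-\eta\alpha g_\lambda)\big).$$

The method of [18], with its multipliers projected onto $\mathcal D$, is

$$z_\tau=\mathsf T\Big(z_{\tau-1},\ F(z_{\tau-1},\tau\Delta)+\epsilon\,(0,\lambda_{\tau-1}-\lambda_{\rm prior})\Big),\qquad \hat x_\tau=x_\tau. \tag{2.2}$$

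The original method has $\mathbb R^m_+$ in place of $\mathcal D$. We call constant parameters $\alpha,\eta>0$ and $\epsilon\ge0$ *stable* if

$$\eta\alpha\epsilon\le4,\qquad \eta\alpha\le1+\eta\epsilon. \tag{2.3}$$

This is a weak requirement. On the static problem $\min\{\frac12x^2-x:x\le0\}$, the linearized iteration has the matrix

$$\begin{pmatrix}1-\alpha&-\alpha\\ \eta\alpha&1-\eta\alpha\epsilon\end{pmatrix}.$$

If (2.3) fails, its trace is below $-2$ or its determinant exceeds $1$, so its spectral radius exceeds $1$.

## 3. Main tracking results

**Theorem 3.1.**

(a) For every class $\mathcal C(\delta,\mu,K,M)$, there is a deterministic running algorithm that satisfies, on every problem in the class,

$$E_p\le C_p\,\Delta^{e(p)}\quad(1\le p\le\infty,\ p\ne4),\qquad E_4\le C\,\Delta^{1/2}\log^{5/4}(1/\Delta).$$

The algorithm does not depend on $p$. The constant $C_p$ depends only on $p$ and the class.

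(b) For every $p\in[1,\infty]$, every small $\Delta$ and every randomized running algorithm, there is a problem in $\mathcal C_0$ on which

$$E_p\ge C^{-1}\Delta^{e(p)}$$

with probability at least $1/2$, even if $z_0=z^*(0)$. This problem has $C^\infty$ data and linearly independent active constraint gradients at every $x^*(t)$. Its dimension depends on $\Delta$.

**Theorem 3.2.**

(a) For every class $\mathcal C(\delta,\mu,K,M)$, one choice of stable parameters makes (2.2) satisfy $E_2\le C\Delta^{1/3}$ on the whole class. Another choice gives $E_\infty\le C\Delta^{1/4}$.

(b) For every small $\Delta$, there are two planar problems in $\mathcal C_0$ such that, for all stable parameters and all initial points, (2.2) has $E_2\ge C^{-1}\Delta^{1/3}$ on the first and $E_\infty\ge C^{-1}\Delta^{1/4}$ on the second.

(c) There is one planar problem with $C^\infty$ data, satisfying Assumption 2.1, on which (2.2) has $E_\infty\ge\Delta^{1/4+o(1)}$ along a sequence $\Delta\to0$. This holds uniformly over stable parameters and initial points.

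Parts (b) and (c) also hold with $\mathbb R^m_+$ in place of $\mathcal D$.

## 4. A lower bound for all running algorithms

The construction sends the minimizer of (2.1) through many short intervals. In each of them, the solution contains the solution of a different linear system. The right-hand sides become visible only shortly before they are needed. The next lemma, proved in Appendix A, shows that these systems cannot be solved much faster together than one at a time.

**Lemma 4.1.** Let $0<\theta\le1/4$, and let $J,N,N_0$ be positive integers with $N\le12J/\theta$. There are a random symmetric matrix $A$, with singular values in $[\theta,1]$, and random orthonormal vectors $b_1,\dots,b_J$ with the following properties.

First, $\|A^{-1}b_j\|$ depends neither on $j$ nor on the draw.

Second, suppose that a randomized procedure names at most $N_0$ vectors $v$ in succession and receives $Av$ for some of them. At a fixed moment it is given $b_1,\dots,b_J$, and afterwards it receives at most $N$ products. Then, with probability at least $1/2$, there are at least $c_2J$ indices $j$ for which every named vector is at distance at least $c_2/\theta$ from $A^{-1}b_j$. Here $c_2>0$ is an absolute constant.

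*Proof of Theorem 3.1(b).* Fix a window length $H\in[\Delta^{2/5},1/4]$, and put

$$\theta=\Delta^{1/2}H^{-1/4},\qquad J=\lfloor\sqrt H/\theta\rfloor,\qquad N=\lfloor6H/\Delta\rfloor,\qquad N_0=3T.$$

Then $\theta\le H$, $J\ge\sqrt H/(2\theta)$ and $N\le12J/\theta$. Draw $A,b_1,\dots,b_J$ from Lemma 4.1.

*The problem.* Fix smooth functions $\phi,\psi:\mathbb R\to[0,1]$. The function $\phi$ is supported in $(0,1)$ and equals $1$ on $[\frac14,\frac34]$. The function $\psi$ vanishes on $(-\infty,-1]$ and equals $1$ on $[0,\infty)$. For a small absolute constant $\kappa>0$, define

$$b(y,t)=\kappa\theta^2\,\psi\Big(\frac{t-1/2}{H}\Big)\sum_{j=1}^J\phi\Big(\frac y\theta-j+1\Big)b_j .$$

The summands have disjoint supports and $H\ge\theta$. Hence the derivatives of $b$ of order $i\le2$ are $O(\kappa\theta^{2-i})$, and the Hessian of $\|A^{-1}b\|^2$ is $O(\kappa^2)$.

Start from (2.1) with $a=\sqrt H$ and $\xi(t)=t-\frac12$. Add a free vector variable $v$ and the constraints

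$$b(y,t)-Av\le0,$$

whose prior multiplier is the all-ones vector $\mathbf 1$. Add to the cost the term

$$\tfrac12\|v\|^2-\tfrac12\|A^{-1}b(y,t)\|^2-\mathbf 1^T\big(b(y,t)-Av\big).$$

Write the new multipliers as $\mathbf 1+\nu$. The Lagrangian is then that of (2.1) plus

$$\tfrac12\|v\|^2-\tfrac12\|A^{-1}b(y,t)\|^2+\nu^T\big(b(y,t)-Av\big). \tag{4.1}$$

*Membership in $\mathcal C_0$.* Append to the KKT pair of (2.1) the values

$$v^*=A^{-1}b(y^*,t),\qquad \nu^*=A^{-2}b(y^*,t).$$

All derivatives of (4.1) in $y$, $v$ and $\nu$ vanish there, and $\|\nu^*\|\le\kappa<1$. We therefore obtain a continuous KKT trajectory. Its multipliers are within $\sqrt{9/4+\kappa^2}\le2$ of the prior.

Let $f^{nc}$ consist of $b$, and put the affine terms in $f^c$. On $\mathcal D$, the primal Hessian of $\mathcal L$ is $I+O(\kappa)$. The full Hessian has norm at most $1+\sqrt3+O(\kappa)$, and $M_{nc}=O(\kappa)$. For small $\kappa$, the problem belongs to $\mathcal C_0$. All constraint gradients, including that of $w\ge0$, are linearly independent because $a>0$ and $A$ is invertible.

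*Information available to the algorithm.* The point $z^*(0)$ and the function $\|A^{-1}b(y,t)\|^2$ do not depend on the draw. For $t\le\frac12-H$, we have $b=0$, so a query can be answered from the two products $Av$ and $A\nu$. At later times, it can be answered from these products and $b_1,\dots,b_J$. At most $N$ products are needed in $(\frac12-H,\frac12+H]$.

Run the algorithm until time $\frac12+H$. At each sample, also name the $v$-component of its output divided by $\kappa\theta^2$. This is a procedure of the kind covered by Lemma 4.1.

*The error.* On $[\frac12,\frac12+H]$, we have $y^*(t)=(t-\frac12)/\sqrt H$. For each $j$, it follows that $v^*(t)=\kappa\theta^2A^{-1}b_j$ on a time interval of length

$$\theta\sqrt H/2=\Delta/(2\theta).$$

These intervals are disjoint, and each contains at least $1/(4\theta)$ samples. By Lemma 4.1, with probability at least $1/2$ the error is at least $c_2\kappa\theta$ on at least

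$$c_2J/(4\theta)\ge c_2H/(8\Delta)$$

samples. In that event,

$$E_p\ge C^{-1}\theta H^{1/p}=C^{-1}\Delta^{1/2}H^{1/p-1/4}.$$

By averaging, some fixed draw has this property with probability at least $1/2$ over the algorithm's randomness. Take $H=1/4$ for $p\le4$ and $H=\Delta^{2/5}$ for $p>4$. ∎

## 5. A matching algorithm

### 5.1. Estimates along the trajectory

Although $\lambda^*$ is uncontrolled, its component in the direction in which the constraints move is nearly monotone. Define

$$q(z,t)=(\lambda-\lambda_{\rm prior})^T\partial_tf(x,t),\qquad Q(t)=q(z^*(t),t).$$

Both are bounded in absolute value by $KM$ on the relevant sets. Define also

$$F_r(z,t)=F(z,t)-(r-t)\big(0,\partial_tf(x,t)\big).$$

This is the operator at time $t$ with its constraint values extrapolated to time $r$. The next lemma is proved in Appendix B.

**Lemma 5.1.** There is a nondecreasing function $\Psi$, with $\Psi(1)-\Psi(0)\le C$, for which the following hold. In (b) and (c), assume that $z\in\mathcal Z$ and $\|x-x^*(t)\|\le\delta/2$.

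(a) For $t\le s$,

$$\|x^*(s)-x^*(t)\|^2+(s-t)^2\le(s-t)\big(\Psi(s)-\Psi(t)\big).$$

In particular, $\|x^*(s)-x^*(t)\|^2\le C|s-t|$.

(b) For all $s\in[0,1]$ and $r\in\mathbb R$,

$$\begin{aligned}\langle F_r(z,t),z-z^*(s)\rangle\ge{}&\tfrac\mu2\|x-x^*(s)\|^2-(s-r)\big(Q(s)-q(z,t)\big)\\&-C\big[(s-t)^2+(r-t)^2\big].\end{aligned}$$

(c) For $s\ge t$,

$$\big\langle F(z,t),z-(x^*(t),\lambda^*(s))\big\rangle\ge\tfrac\mu2\|x-x^*(t)\|^2-C(s-t)\big(\Psi(s)-\Psi(t)\big).$$

### 5.2. The basic iterations

Fix an accuracy scale $\theta\le\Delta^{1/4}$ and set $\eta=\theta^{-2}$. Let $c_1\le1$ be a small constant depending only on the class. Iteration $j$ ends at a sample time $t_j$, where $t_0=0$ and successive iterations are at most $\Delta'$ apart.

**Gradient iteration.** This is (2.2) with $\alpha=c_1\theta^2$, $\epsilon=\theta^2$ and $\Delta'=\Delta$. These parameters are stable. For the analysis, put $\tilde z_j=z_j$ and $r_j=t_j$.

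**Extragradient iteration with lead parameter $h\in\{0,\theta\}$.** Set $\alpha=c_1\theta$. By querying one point $z$ at two consecutive sample times $t-\Delta$ and $t$, compute

$$\begin{aligned}\hat b&=\frac{f(x,t)-f(x,t-\Delta)}{\Delta},\qquad \hat q=(\lambda-\lambda_{\rm prior})^T\hat b,\\ \hat g(z)&=F(z,t)-h(2KM-\hat q)\,(0,\hat b).\end{aligned}$$

Using four consecutive samples ending at $t_j$, compute

$$\tilde z_j=\mathsf T\big(z_{j-1},\hat g(z_{j-1})\big),\qquad z_j=\mathsf T\big(z_{j-1},\hat g(\tilde z_j)\big).$$

Let $q_j$ be the value of $\hat q$ at $\tilde z_j$. The time at which this iteration aims is

$$r_j=t_j+h(2KM-q_j). \tag{5.1}$$

Since $|q_j|\le KM$, the lead $r_j-t_j$ lies in $[hKM,3hKM]$.

For either iteration, define

$$\gamma=\alpha\mu/8,\qquad \omega=\Delta'/\gamma .$$

The number $\omega$ is the time over which the iteration forgets its past. In every application below, $\omega\le C\theta$, and we assume this throughout. It implies $\Delta\le\Delta'\le C\theta^2$. It also implies

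$$(1-\gamma)^N\le e^{-1/(4\omega)}\le C\theta^2\qquad\text{when }t_N\ge\tfrac14. \tag{5.2}$$

The next lemma is proved in Appendix C.

**Lemma 5.2.** For either iteration and every $z'=(x',\lambda')\in\mathcal Z$,

$$\begin{aligned}\|z_j-z'\|_\eta^2\le{}&(1-2\gamma)\|z_{j-1}-z'\|_\eta^2+C\alpha\theta^2\\&+2\alpha\Big[\tfrac\mu2\|\tilde x_j-x'\|^2-\langle F_{r_j}(\tilde z_j,t_j),\tilde z_j-z'\rangle\Big].\end{aligned}$$

Moreover, $\|x_{j-1}-x^*(t_{j-1})\|\le\delta/3$ implies $\|\tilde x_j-x^*(t_j)\|\le\delta/2$.

### 5.3. Tracking without a lead

**Proposition 5.3.** Run the gradient iteration, or the extragradient iteration with $h=0$, and always output the latest $x_j$. For $\tau\ge T/2$,

$$\|\hat x_\tau-x^*(\tau\Delta)\|^2\le C\theta^2+\Xi_\tau,$$

where $0\le\Xi_\tau\le C\omega$ and $\Delta\sum_\tau\Xi_\tau\le C\omega^2$.

*Proof.* We show by induction that $\|x_j-x^*(t_j)\|\le\delta/3$. Suppose this holds for $j<N$. Compare the iterates with a moving primal point and a fixed multiplier:

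$$z'_j=\big(x^*(t_j),\lambda^*(t_N)\big),\qquad W_j=\|z_j-z'_j\|_\eta^2 .$$

Write $\Psi_j=\Psi(t_j)$. Lemma 5.1(a) and Young's inequality give

$$\|z_{j-1}-z'_j\|_\eta^2\le(1+\gamma)W_{j-1}+2\omega(\Psi_j-\Psi_{j-1}).$$

Lemmas 5.2 and 5.1(c) then yield, for $j\le N$,

$$W_j\le(1-\gamma)W_{j-1}+C\gamma\theta^2+C\gamma\Delta'(N-j)(\Psi_N-\Psi_j)+2\omega(\Psi_j-\Psi_{j-1}).$$

Unroll this recursion, expressing $\Psi_N-\Psi_j$ as a sum of increments. Since

$$\sum_{k\ge i}k(1-\gamma)^k\le4\gamma^{-2}(1-\gamma/2)^i,$$

we obtain

$$W_N\le(1-\gamma)^NW_0+C\theta^2+C\omega\sum_{j=1}^N(1-\gamma/2)^{N-j}(\Psi_j-\Psi_{j-1}). \tag{5.3}$$

The last term is at most $C\omega$, and $W_0\le\delta^2/16+4M^2\theta^2$. This closes the induction.

Let $\Xi_\tau$ be twice the last term of (5.3), where $N$ is the latest iteration at sample $\tau$. The pointwise bound follows from (5.2) and

$$\|x^*(\tau\Delta)-x^*(t_N)\|^2\le C\Delta'\le C\theta^2.$$

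Each $N$ serves at most $\Delta'/\Delta$ samples. Summing the geometric weights gives

$$\Delta\sum_\tau\Xi_\tau\le C\omega\Delta'/\gamma=C\omega^2. \qquad ∎$$

### 5.4. Tracking with a lead

Now take $h=\theta$, and set $q_0=0$ and $r_0=2hKM$. The algorithm maintains

$$\bar r_0=r_0,\qquad \bar r_j=(1-\gamma)\bar r_{j-1}+\gamma r_j.$$

It stores its iterates. At a sample time $s\ge\frac12$, it outputs $x_N$, where **$N$ is the first index with $\bar r_N\ge s$**. Earlier outputs are arbitrary.

**Proposition 5.4.** Suppose that $\Delta^{2/5}\le\theta\le2\Delta^{2/5}$ and $\Delta'\le C\Delta$. The iterate $x_N$ is available by time $s$, and

$$\|x_N-x^*(s)\|\le C\theta .$$

*Proof.* Here $\omega\le C\theta^{3/2}$. Let $\mathbb E_N$ denote averaging over $j$ with weight $\gamma(1-\gamma)^{N-j}$ for $1\le j\le N$ and weight $(1-\gamma)^N$ for $j=0$. The moments of a geometric distribution give

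$$\mathbb E_N(t_N-t_j)\le\omega,\qquad \mathbb E_N(t_N-t_j)^2\le2\omega^2. \tag{5.4}$$

Also $\bar r_N=\mathbb E_Nr_j$. Put $\bar q_N=\mathbb E_Nq_j$.

*One recursion for every target time.* For arbitrary $s\in[0,1]$, let $W_j(s)=\|z_j-z^*(s)\|_\eta^2$. Suppose that $\|x_j-x^*(t_j)\|\le\delta/3$ for $j<N$. Since $|q_j-q(\tilde z_j,t_j)|\le C\Delta$, Lemmas 5.2 and 5.1(b) give, for $j\le N$,

$$W_j(s)\le(1-\gamma)W_{j-1}(s)+\frac{16\gamma}{\mu}(s-r_j)\big(Q(s)-q_j\big)+C\gamma\big[(s-t_j)^2+\theta^2\big]. \tag{5.5}$$

Take $s=t_N$ and unroll. By (5.4),

$$W_N(t_N)\le(1-\gamma)^NW_0(t_N)+C(\omega+\theta).$$

Lemma 5.1(a) gives $W_0(t_N)\le\delta^2/16+C(\sqrt{t_N}+\theta^2)$, and $(1-\gamma)^N\sqrt{t_N}\le\sqrt\omega$. Thus $\|x_N-x^*(t_N)\|\le\delta/3$. By induction, (5.5) holds for all $j$.

For $t_N\ge\frac14$, unroll (5.5) with a general $s$. By (5.2), the initial value and the $j=0$ term contribute $O(\theta^2)$. Therefore

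$$\begin{aligned}W_N(s)\le{}&\frac{16}{\mu}\Big[(s-\bar r_N)\big(Q(s)-\bar q_N\big)+\operatorname{Cov}_N(r_j,q_j)\Big]\\&+C\big[(s-t_N)^2+\theta^2\big].\end{aligned} \tag{5.6}$$

*The lead controls the covariance.* By (5.1), $r_j+hq_j$ differs from $t_j$ by a constant. Hence

$$\begin{aligned}4h\operatorname{Cov}_N(r_j,q_j)&=\operatorname{Var}_N(r_j+hq_j)-\operatorname{Var}_N(r_j-hq_j)\\&\le\operatorname{Var}_N(t_j)\le2\omega^2 .\end{aligned}$$

The covariance is thus at most $C\theta^3/\theta=C\theta^2$.

*The output rule controls the product.* By (5.1) and (5.4), for every $N$,

$$t_N+\Delta'\le t_N-\omega+hKM\le\bar r_N\le t_N+3hKM .$$

The left inequality shows that the latest iteration completed by time $s$ already has $\bar r_N\ge s$. The selected index is therefore available, and it satisfies

$$\tfrac14\le s-3hKM\le t_N\le s.$$

Since it is the first index with $\bar r_N\ge s$,

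$$0\le\bar r_N-s\le\bar r_N-\bar r_{N-1}=\gamma(r_N-\bar r_{N-1})\le C\gamma\theta\le C\theta^2 .$$

The quantities $Q$ and $\bar q_N$ are bounded. Every term on the right of (5.6) is therefore at most $C\theta^2$. ∎

### 5.5. Combining the scales

*Proof of Theorem 3.1(a).* Let $\theta_l=2^l\Delta^{1/2}$ for $0\le l\le l_*$, where $l_*$ is the first index with $\theta_l\ge\Delta^{2/5}$. Let $k_l$ be the least power of two satisfying

$$k_l\ge4\big(1+\min\{l,l_*-l\}\big)^2 .$$

Then $\sum_l1/k_l<1$, so there are disjoint residue classes with moduli $k_l$. They can be chosen greedily in increasing order of $k_l$.

Divide the samples into blocks of four. In the blocks belonging to the $l$th residue class, run a separate extragradient iteration with scale $\theta_l$. Use $h=0$ for $l<l_*$, and use the algorithm of Section 5.4 for $l=l_*$. Level $l$ has $\Delta'=4k_l\Delta$ and

$$\omega_l\le Ck_l\Delta/\theta_l=Ck_l4^{-l}\theta_l\le C\theta_l .$$

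Call level $l$ *accurate* at a sample if its output $\hat x^{(l)}$ has error at most $C_*\theta_l$, where $C_*$ is a sufficiently large constant depending on the class. Consider samples $\tau\ge T/2$. By Proposition 5.4, level $l_*$ is always accurate. By Proposition 5.3 and Markov's inequality, for $l<l_*$,

$$\Delta\cdot\#\{\tau:\text{level }l\text{ is inaccurate}\}\le C\omega_l^2/\theta_l^2\le Ck_l^2\Delta^2\theta_l^{-4}. \tag{5.7}$$

Following Lepski, output $\hat x^{(l)}$ for the least $l$ such that

$$\|\hat x^{(l)}-\hat x^{(l')}\|\le2C_*\theta_{l'}\qquad\text{for all }l'\ge l .$$

Let $l^\circ$ be the least index from which all levels are accurate. It passes this test, so the output has error at most $3C_*\theta_{l^\circ}$. In particular, $E_\infty\le C\Delta^{2/5}$.

If $l^\circ>0$, then level $l^\circ-1$ is inaccurate. For finite $p$, (5.7) therefore gives

$$E_p^p\le C^p\Big(\Delta^{p/2}+\Delta^2\sum_{l<l_*}k_l^2\theta_l^{p-4}\Big).$$

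For $p<4$, use $k_l\le8(1+l)^2$ to bound the sum by $C_p\theta_0^{p-4}$. For $p>4$, use $k_l\le8(1+l_*-l)^2$ to bound it by $C_p\theta_{l_*}^{p-4}$. For $p=4$, it is at most $C\log^5(1/\Delta)$. These are the three asserted bounds. ∎

## 6. The running primal-dual gradient method

The lower bounds for (2.2) use Example 2.2, in which $a$ may now depend on time. An *episode* of scale $\theta\le1/2$ and length $N$ is a run of samples, relabeled $i=-3N,\dots,3N$, such that:

- $\theta\le a_i\le2\theta$ and $\xi_i\le\theta^2$ throughout;
- $\xi_i\le0$ for $i\le0$;
- $\xi_i\ge\theta^2/8$ for $i\ge N$.

The next lemma is proved in Appendix D.

**Lemma 6.1.** Let $c_0=10^{-5}$. Apply (2.2) to (2.1) with stable parameters, projecting onto either $\mathcal D$ or $\mathbb R_+$. In any episode with $N\theta^2\le c_0$, whatever the state at its beginning,

$$\sum_{i=-3N}^{3N}|y_i-y_i^*|\ge c_0N\theta .$$

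*Proof of Theorem 3.2.* (a) The gradient iteration has $\omega\le C\Delta/\theta^2$. Proposition 5.3 gives

$$E_2\le C\big(\theta+\Delta/\theta^2\big),\qquad E_\infty\le C\big(\theta+\sqrt\Delta/\theta\big).$$

Take $\theta=\Delta^{1/3}$ and $\theta=\Delta^{1/4}$, respectively. In both cases, $\omega\le C\theta$.

(b) For the first problem, take

$$\theta^3=c_0\Delta/2,\qquad N=\lceil\theta/\Delta\rceil,\qquad a=\theta,\qquad \xi(t)=\theta^2\sin\frac{\pi t}{6N\Delta}.$$

The problem lies in $\mathcal C_0$, and $N\theta^2\le c_0$. There is an episode every $12N$ samples. Summing Lemma 6.1 over those in $[\frac12,1]$ gives $E_2\ge E_1\ge C^{-1}\theta$.

For the second problem, take

$$\theta^4=c_0\Delta,\qquad N=\lfloor\theta^2/(3\Delta)\rfloor,\qquad a=\theta,\qquad \xi(t)=t-t_*,$$

where $t_*$ is a sample time nearest to $3/4$. There is an episode centered at $t_*$, so $E_\infty\ge c_0\theta/7$.

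(c) Put $\varphi=1/(1-t)$ and

$$a(t)=e^{-\varphi^2},\qquad \xi(t)=e^{-\varphi}\sin\varphi,$$

with both equal to zero at $t=1$. These functions are $C^\infty$. Set $z^*(1)=0$. Since $0\le y^*\le2a$ and $0\le w^*\le\xi_+$, the minimizer is continuous. Assumption 2.1 holds with $M=2$, $\mu=1$ and some finite $K$.

At the time $t_k$ where $\varphi=2\pi k$, put $\theta=\frac23a(t_k)$ and $\sigma=\xi'(t_k)=\varphi^2e^{-\varphi}$. As $k\to\infty$, we have $\sigma=\theta^{o(1)}$. Within distance $\theta^2/\sigma$ of $t_k$, both $a$ and $\xi'$ vary by a factor $1+o(1)$. Choose

$$T=\lceil c_0\sigma/\theta^4\rceil,\qquad N=\lfloor\theta^2/(4\sigma\Delta)\rfloor .$$

For large $k$, the samples centered at the last sample before $t_k$ form an episode with $N\theta^2\le c_0$. Thus $E_\infty\ge c_0\theta/7=\Delta^{1/4+o(1)}$. ∎

## 7. Conclusions and future directions

Under Assumption 2.1, a local minimizer can be tracked even when its multipliers jump. The best dimension-free uniform error has order $\Delta^{2/5}$, and the order $\Delta^{1/2}$ is attainable in $L^p$ for $p<4$ but not for $p>4$. The following questions remain.

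(1) At $p=4$, our bounds differ by the factor $\log^{5/4}(1/\Delta)$.

(2) The hard problems in Section 4 have high dimension and slightly nonconvex constraints. We do not know whether convex constraints allow a better uniform rate. The lower bound does not apply to algorithms that receive the entire constraint Jacobian.

(3) Our upper bounds use the projection onto $\mathcal D$ and a fixed set $\mathcal X$. They do not cover jumps of the minimizer between different local branches.

## Appendix A. Proof of Lemma 4.1

**Step 1: choice of the spectrum.** Put $\rho=1-2\theta$. Let $\zeta$ be a random point of the unit circle whose density is the Poisson kernel at $\rho$. With an independent fair sign, let

$$\sigma=\pm\tfrac12|1-\rho\zeta| .$$

Then $\theta\le|\sigma|\le1$. By Carathéodory's theorem, some probability measure on finitely many points $\sigma_1,\dots,\sigma_k$ of this range has the same moments of orders $-2,\dots,2N$.

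Let $\Sigma=\operatorname{diag}(\sigma_i)$, and let $\mathbf u$ be the unit vector whose entries are the square roots of the masses. On $\mathbb R^J\otimes\mathbb R^k$, put $B=I\otimes\Sigma$ and $\beta_j=e_j\otimes\mathbf u$.

**Step 2: approximation from a Krylov space.** Start with the span of $\beta_1,\dots,\beta_J$. At most $N$ times, choose a vector $v$ in the current space and adjoin $Bv$. Call the result $\mathcal K$, and let $d_j=\operatorname{dist}(B^{-1}\beta_j,\mathcal K)$. We claim that

$$\frac1J\sum_{j=1}^Jd_j^2\ge\frac{\rho^{1+N/J}}{4\theta^2}. \tag{A.1}$$

Represent a vector polynomial $v(\sigma)\in\mathbb R^J$ by $\sum_i\mathbf u_i\,v(\sigma_i)\otimes e_i$. Then $\beta_j$ is the constant $e_j$, and $B$ is multiplication by $\sigma$.

Pad with zero vectors so that exactly $N$ vectors are chosen. Their polynomials form a $J\times N$ matrix satisfying

$$V(\sigma)=V_0+\sigma V(\sigma)V_1,$$

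where $V_1$ is strictly upper triangular. The nearest points of $\mathcal K$ to the vectors $B^{-1}\beta_j$ are represented by the columns of a matrix $X(\sigma)=X_0+\sigma V(\sigma)X_1$, of degree at most $N$. Put $R(\sigma)=I-\sigma X(\sigma)$. The moment matching gives

$$\sum_jd_j^2=\mathbb E\,\frac{\|R(\sigma)\|_F^2}{\sigma^2}.$$

Since $\det(I-\sigma V_1)=1$, the Schur complement formula yields

$$\chi(\sigma):=\det R(\sigma)=\det\begin{pmatrix}I-\sigma X_0&\sigma V_0\\ \sigma X_1&I-\sigma V_1\end{pmatrix}.$$

Thus $\chi(0)=1$ and $\deg\chi\le N+J$. The arithmetic-geometric mean inequality for singular values, followed by Jensen's inequality, gives

$$\frac1J\sum_jd_j^2\ge\mathbb E\,\frac{|\chi(\sigma)|^{2/J}}{\sigma^2}\ge\exp\Big(\frac2J\,\mathbb E\log|\chi(\sigma)|-\mathbb E\log\sigma^2\Big). \tag{A.2}$$

Write $\chi(\sigma)\chi(-\sigma)=\chi_1(\sigma^2)$. Then $\chi_1(0)=1$ and $\deg\chi_1\le N+J$. On the unit circle, $\sigma^2=(1-\rho\zeta)(1-\rho/\zeta)/4$. The function

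$$\zeta^{N+J}\chi_1\big((1-\rho\zeta)(1-\rho/\zeta)/4\big)$$

is a polynomial in $\zeta$, with value $\rho^{N+J}$ at $\zeta=\rho$. Subharmonicity of the logarithm of its modulus implies

$$2\,\mathbb E\log|\chi(\sigma)|=\mathbb E\log|\chi_1(\sigma^2)|\ge(N+J)\log\rho .$$

Because $\log|1-\rho\zeta|$ is harmonic in the disk,

$$\mathbb E\log\sigma^2=2\log\frac{1-\rho^2}{2}\le\log(4\theta^2).$$

Substitution in (A.2) proves (A.1).

Now $\rho\ge e^{-4\theta}$ and $N/J\le12/\theta$. The average of $\theta^2d_j^2$ is therefore at least $2c_2$, where $c_2=e^{-49}/8$. Also $\theta d_j\le1$, since $0\in\mathcal K$. Consequently,

$$\theta^2d_j^2\ge c_2\quad\text{for at least }c_2J\text{ indices }j. \tag{A.3}$$

**Step 3: arbitrary procedures.** Put $n_0=4JN_0k$, and regard $\mathbb R^J$ as a coordinate subspace of $\mathbb R^{n_0}$. Extend $B=I\otimes\Sigma$ to $\mathbb R^{n_0}\otimes\mathbb R^k$. For a Haar-distributed orthogonal matrix $U$, define

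$$A=UBU^T,\qquad b_j=U\beta_j .$$

Then $\|A^{-1}b_j\|=\|\Sigma^{-1}\mathbf u\|$, as required.

Fix the random seed of the procedure, and expose $U$ gradually. Let $S$ be the subspace on which $U$ has been exposed. By invariance of Haar measure, conditionally on the history, $U$ is a uniformly random isometry from $S^\perp$ to $(US)^\perp$. This remains true after each adaptive evaluation of $U$ or $U^T$.

The interaction can therefore be generated as follows.

- When $v\notin US$ is named, the component of $U^Tv$ in $S^\perp$ has a uniformly random direction. Generate this direction by projecting a fresh standard Gaussian vector $g$ onto $S^\perp$. The space $S$ becomes $S+\mathbb Rg$ and contains $U^Tv$.
- To return $Av$, adjoin $BU^Tv$ to $S$ and expose $U$ on it.
- To hand over the $b_j$, adjoin the $\beta_j$ and expose $U$ on them.

Draw all $N_0$ Gaussian vectors in advance. View them as $n_0\times k$ matrices, and let $Y\subseteq\mathbb R^{n_0}$ be the span of their columns. This subspace has a rotation-invariant distribution and dimension at most $N_0k$. Hence

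$$\mathbb E\sum_{j=1}^J\|\mathcal P_Ye_j\|^2\le JN_0k/n_0=\tfrac14 .$$

With probability at least $1/2$, the sum is at most $1/2$. On that event, the projection $\Pi=(I-\mathcal P_Y)\otimes I$ satisfies

$$\|\Pi v\|^2\ge\tfrac12\|v\|^2\qquad\text{for }v\in\mathbb R^J\otimes\mathbb R^k .$$

The map $\Pi$ commutes with $B$ and annihilates every Gaussian vector used. Thus $\Pi S=0$ before the handover. Afterwards, by induction, $\Pi S\subseteq\Pi\mathcal K$ for a space $\mathcal K$ of the kind in Step 2. Indeed, if $\Pi s=\Pi v$ with $v\in\mathcal K$, then $\Pi Bs=\Pi Bv$, so each product requires only one enlargement of $\mathcal K$.

Every named vector $v$ has $U^Tv$ in the final space $S$. It follows that

$$\|v-A^{-1}b_j\|\ge\|\Pi(U^Tv-B^{-1}\beta_j)\|\ge d_j/\sqrt2 .$$

Together with (A.3) and $\sqrt{c_2/2}\ge c_2$, this proves the lemma. ∎

## Appendix B. Proof of Lemma 5.1

**Preliminary estimates.** On the set in Assumption 2.1(a), $F$ is $K$-Lipschitz in $(z,t)$ and $\|\partial_tf\|\le K$. For $v\ge0$ with $\|v\|\le M$,

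$$v^Tf=\mathcal L(\cdot,\lambda_{\rm prior}+v,\cdot)-\mathcal L(\cdot,\lambda_{\rm prior},\cdot).$$

Splitting a general $v$ into its positive and negative parts shows that the second derivative of $f$ in $(x,t)$ has norm at most $4K/M$.

The KKT conditions say that both terms in

$$\langle F(z^*(t),t),z-z^*(t)\rangle=\nabla_x\mathcal L(z^*(t),t)^T(x-x^*(t))-f(x^*(t),t)^T(\lambda-\lambda^*(t)) \tag{B.1}$$

are nonnegative for $z\in\mathcal Z$.

We also need the following inequality, which comes from the computation in [18, Section 4]. For $\lambda\in\mathcal D$ and any $x$ with $\|x-x^*(t)\|\le\delta$,

$$\langle F(z,t)-F(z^*(t),t),z-z^*(t)\rangle\ge\mu\|x-x^*(t)\|^2. \tag{B.2}$$

To verify it, suppress $t$, and write $u=x-x^*$, $\ell=c+\lambda^{*T}f^{nc}$ and $D_g(a,b)=g(a)-g(b)-J_g(b)(a-b)$. The left side equals

$$\begin{aligned}&u^T\big(\nabla\ell(x)-\nabla\ell(x^*)\big)+\lambda^{*T}D_{f^c}(x,x^*)\\&\quad+\lambda^TD_{f^c}(x^*,x)+(\lambda-\lambda^*)^TD_{f^{nc}}(x^*,x).\end{aligned}$$

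The first two terms sum to at least $\Lambda_m\|u\|^2$. The third is nonnegative. The fourth is at least $-MM_{nc}\|u\|^2$, because $\|\lambda-\lambda^*\|\le2M$. This proves (B.2).

**A local form of (b).** Let $z\in\mathcal Z$, and put $u=x-x^*(s)$ and $d=|s-t|+|r-t|$. Taylor's formula gives

$$F_r(z,t)-F(z,s)=\Big(O(d),\ (s-r)\partial_tf(x,t)+O(d^2)\Big).$$

Furthermore,

$$(\lambda-\lambda^*(s))^T\partial_tf(x,t)=q(z,t)-Q(s)+O(\|u\|+d).$$

If $\|u\|\le\delta$, combine these estimates with (B.2) at time $s$. Young's inequality gives

$$\langle F_r(z,t)-F(z^*(s),s),z-z^*(s)\rangle\ge\tfrac\mu2\|u\|^2-(s-r)\big(Q(s)-q(z,t)\big)-Cd^2. \tag{B.3}$$

**Part (a).** Define

$$G(s,t)=\langle F(z^*(s),s),z^*(t)-z^*(s)\rangle\ge0.$$

Suppose that $t\le s$ and $\|x^*(s)-x^*(t)\|\le\delta$. Taking $z=z^*(t)$ and $r=t$ in (B.3) yields

$$\tfrac\mu2\|x^*(s)-x^*(t)\|^2+G(s,t)+G(t,s)\le(s-t)\big[Q(s)-Q(t)+C(s-t)\big]. \tag{B.4}$$

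Put $\Psi(t)=C_1(Q(t)+C_1t)$ for a large constant $C_1$. Its total increment is at most $C$.

By uniform continuity of $x^*$, (B.4) applies to neighboring points of a sufficiently fine partition of any interval $[t,s]$. Divide each inequality by the length of its subinterval and sum. The increments of $\Psi$ telescope, and Cauchy–Schwarz gives (a). In particular, $\Psi$ is nondecreasing.

After increasing $C$, we also have, for all $t\le s$,

$$G(s,t)+G(t,s)\le C(s-t)\big(\Psi(s)-\Psi(t)\big). \tag{B.5}$$

For pairs with $\|x^*(s)-x^*(t)\|\le\delta$, this is (B.4). For other pairs, (a) gives $s-t\ge1/C$, while the left side equals

$$-\langle F(z^*(s),s)-F(z^*(t),t),z^*(s)-z^*(t)\rangle\le C.$$

**Part (b).** If $\|x-x^*(s)\|\le\delta$, add (B.1) at time $s$ to (B.3).

Otherwise, $\|x^*(s)-x^*(t)\|>\delta/2$, so $|s-t|\ge1/C$. Since $\|z-z^*(s)\|\le C$, the Lipschitz bound on $F$ shows that (B.2) at time $s$ still holds after subtracting $C(s-t)^2$ on the right. The derivation of (B.3) is then unchanged.

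**Part (c).** Put

$$u=x-x^*(t),\qquad z'=(x^*(t),\lambda^*(s)),\qquad d=\|x^*(s)-x^*(t)\|+s-t.$$

For $y\in\mathcal X$ and $r\in[0,1]$, define

$$\Phi(y,r)=\big\langle F((y+u,\lambda),r)-F((y,\lambda^*(s)),r),\ (u,\lambda-\lambda^*(s))\big\rangle .$$

The second-derivative bounds show that $\Phi$ is $C\|u\|$-Lipschitz. By (B.2), $\Phi(x^*(s),s)\ge\mu\|u\|^2$. Hence

$$\langle F(z,t)-F(z',t),z-z'\rangle=\Phi(x^*(t),t)\ge\mu\|u\|^2-Cd\|u\|.$$

It remains to bound $\langle F(z',t),z-z'\rangle$. By the signs in (B.1), its dual part satisfies

$$-f(x^*(t),t)^T(\lambda-\lambda^*(s))\ge f(x^*(t),t)^T(\lambda^*(s)-\lambda^*(t))\ge-G(t,s).$$

Its primal part is at least

$$\nabla_x\mathcal L(z^*(s),s)^T(x-x^*(t))-Cd\|u\|\ge-G(s,t)-Cd\|u\|.$$

Add these bounds and apply Young's inequality. Part (a) bounds $d^2$, and (B.5) bounds the two remaining terms. ∎

## Appendix C. Proof of Lemma 5.2

For $z^+=\mathsf T(z,g)$ and $z'\in\mathcal Z$, the projection inequality is

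$$2\alpha\langle g,z^+-z'\rangle\le\|z-z'\|_\eta^2-\|z^+-z'\|_\eta^2-\|z^+-z\|_\eta^2. \tag{C.1}$$

Write $(d_x,d_\lambda)=\tilde z_j-z_{j-1}$, $d=\|(d_x,d_\lambda)\|_\eta$ and $u=\tilde x_j-x'$. We first show that both iterations satisfy

$$\begin{aligned}\|z_j-z'\|_\eta^2\le{}&\|z_{j-1}-z'\|_\eta^2-\tfrac12d^2+\tfrac{\alpha\mu}2\|u\|^2\\&-2\alpha\langle F_{r_j}(\tilde z_j,t_j),\tilde z_j-z'\rangle+C\alpha\theta^2 .\end{aligned} \tag{C.2}$$

**Gradient iteration.** Apply (C.1). The regularization contributes at most $4\alpha\epsilon M^2=O(\alpha\theta^2)$. Replacing $F(z_{j-1},t_j)$ by $F(z_j,t_j)$ costs at most

$$2\alpha K(\|d_x\|+\|d_\lambda\|)\|u\|+4\alpha KM\|d_x\|\le\tfrac12d^2+8K^2\eta\alpha^2\|u\|^2+C\alpha^2 .$$

Since $\eta\alpha=c_1$ and $\alpha\le\theta^2$, (C.2) follows if $8K^2c_1\le\mu/2$.

**Extragradient iteration.** Write $g'=\hat g(z_{j-1})$ and $g''=\hat g(\tilde z_j)$. Apply (C.1) to the first step with comparison point $z_j$, and to the second with comparison point $z'$. Adding them and using Young's inequality gives the standard estimate [13]

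$$\|z_j-z'\|_\eta^2\le\|z_{j-1}-z'\|_\eta^2-d^2-2\alpha\langle g'',\tilde z_j-z'\rangle+\alpha^2\|g''-g'\|_*^2,$$

where $\|g\|_*^2=\|g_x\|^2+\eta\|g_\lambda\|^2$.

The vector $\hat b$ is an average of $\partial_tf(x,\cdot)$ over one sampling period. Thus $\|\hat b\|\le K$ and $\|\hat b-\partial_tf(x,t)\|\le C\Delta$. Between the two evaluations, $\hat b$ changes by $O(\|d_x\|+\Delta)$ and $\hat q$ by $O(\|d_x\|+\|d_\lambda\|+\Delta)$. As $h\le\theta$,

$$\begin{aligned}\|g''_x-g'_x\|&\le C(\|d_x\|+\|d_\lambda\|+\Delta),\\ \|g''_\lambda-g'_\lambda\|&\le C(\|d_x\|+\theta\|d_\lambda\|+\Delta).\end{aligned}$$

Therefore

$$\alpha^2\|g''-g'\|_*^2\le Cc_1^2(d^2+\Delta^2)\le\tfrac12d^2+C\alpha\theta^2$$

for small $c_1$, using $\Delta\le C\theta^2$.

Finally, $g''$ differs from $F_{r_j}(\tilde z_j,t_j)$ only in its dual component, by $O(\Delta)$. The set $\mathcal D$ has diameter at most $2M$, so this contributes $O(\alpha\theta^2)$. This proves (C.2).

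**Conclusion.** For $\alpha\mu\le1$,

$$\tfrac12d^2+\tfrac{\alpha\mu}2\|u\|^2\ge\tfrac{\alpha\mu}4\|x_{j-1}-x'\|^2\ge2\gamma\big(\|z_{j-1}-z'\|_\eta^2-4M^2\theta^2\big).$$

Combining this with (C.2) gives the first assertion.

For the second, the KKT conditions imply

$$x^*(t_j)=\mathcal P_{\mathcal X}\big(x^*(t_j)-\alpha\nabla_x\mathcal L(z^*(t_j),t_j)\big).$$

Nonexpansiveness, the Lipschitz bound on $F$ and Lemma 5.1(a) give

$$\|\tilde x_j-x^*(t_j)\|\le\delta/3+C\sqrt{\Delta'}+C\alpha\le\delta/2. \qquad ∎$$

## Appendix D. Proof of Lemma 6.1

In an episode, $y_i^*=(\xi_i)_+/a_i$. Thus $0\le y_i^*\le\theta$ throughout, $y_i^*=0$ for $i\le0$, and $y_i^*\ge\theta/16$ for $i\ge N$.

Suppose that the total error is less than $c_0N\theta$. Then there are indices

$$i_0\in[-3N,-2N],\qquad i_1\in[-N,0],\qquad i_2\in[2N,3N]$$

at each of which the error is at most $c_0\theta$. Put $\beta=\eta\alpha$ and $S=N+1/\alpha$.

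The primal update is $y_{i+1}=(1-\alpha)y_i+\alpha a_{i+1}\lambda_i$. Summing it gives, for $i<i'$,

$$\sum_{l=i}^{i'-1}a_{l+1}\lambda_l=\sum_{l=i}^{i'-1}y_l+\frac{y_{i'}-y_i}{\alpha}.$$

Between $i_0$ and $i_1$, the right side is at most $2c_0\theta S$. Some index $i_*\in[i_0,i_1)$ therefore has

$$\lambda_{i_*}\le2c_0S/N.$$

Between $i_1$ and $i_2$, the right side is at least $(\frac1{16}-2c_0)\theta S\ge\theta S/32$. Since $a_l\le2\theta$ and $\lambda_l\ge0$,

$$\sum_{l=i_*}^{3N}\lambda_l\ge S/64. \tag{D.1}$$

Either dual projection is bounded above by the positive part. Using $w\ge0$ and $0\le\beta\epsilon\le4$, we obtain

$$\lambda_l\le(1-\beta\epsilon/4)\lambda_{l-1}+\beta\big(\theta^2+2\theta|y_{l-1}|\big).$$

The sum of $\theta^2+2\theta|y_{l-1}|$ over the episode is at most $20N\theta^2$. Unrolling from $i_*$ and summing gives

$$\sum_{l=i_*}^{3N}\lambda_l\le14c_0S+20N\theta^2\min\{6\beta N,\,4/\epsilon\},$$

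where $4/0=\infty$. Comparison with (D.1) yields

$$N+1/\alpha\le2560\,N\theta^2\min\{6\beta N,\,4/\epsilon\}.$$

It follows that

$$\frac1\beta+\frac\epsilon\alpha\le(15360+10240)N\theta^2<1.$$

But the second inequality in (2.3) says that $1/\beta+\epsilon/\alpha\ge1$, a contradiction. ∎
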